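# Finding Hidden Junction Trees in Quasi-Polynomial Time for Gibbs Measures With Rational Energies of Bounded Arity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lifting lowers the cost of marginalization by adding hidden variables, possibly with negative weights, until a junction tree exists. The known procedure takes exponential time and gives no guarantee on its output. We give a procedure with guarantees on both counts for Gibbs measures $e^{\beta H}$, where $H$ is a sum of rational-valued terms of bounded arity over a fixed finite alphabet and $\beta$ is a nonzero rational. Suppose that some signed lifting, along an unknown tree, has at most $R$ states per node. From $H$ alone, our randomized algorithm builds a junction tree with $2^{(\log R)^{O(1)}}$ states per node. Its expected running time is this quantity times a polynomial in the input length. The tree uses no negative weights and does not enlarge the sample space. It works at every temperature and in every commutative semiring. For real energies the result holds, in exact arithmetic, for all $\beta$ outside a discrete set. The proof rests on a log-rank theorem for Gibbs kernels and on a theorem that transfers rank bounds from one tree to another. If kernels may vanish, no such running time is possible unless NP = RP.**

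***Index Terms*—Generalized distributive law (GDL), Gibbs measures, hidden variables, junction tree, log-rank, rank-width, signed measures, tree tensor networks.**

## I. Introduction

Message passing on a junction tree, also known as the generalized distributive law (GDL) [2], is the standard exact method for marginalizing a product of local kernels. Its cost is exponential in the treewidth of the interaction graph. When only this graph is known, there is evidence that no method does much better [3]. The values of the kernels, however, often contain structure that the graph does not show.

Pakzad and Anantharam [1] proposed to find such structure automatically. Their *lifting* procedure adds hidden variables, and lets the enlarged measure take negative values, until the conditional independencies of a junction tree hold. Two problems remained. The procedure works on the whole sample space, so it takes exponential time even when its output is small. It also depends on free choices, among them the tree, and nothing relates its result to the best lifting. An example shows what a solution has to detect.

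*Example 1:* For binary $x_1,\ldots,x_n$, let $s=\sum_i x_i$ and $u=\sum_i 2^i x_i$. Consider the measures $e^{H}$ with
$$H=s^2,\qquad H=su,\qquad H=u^2 .$$
In all three cases the interaction graph is complete. Split the variables into sets $A$ and $B$, and denote partial sums by subscripts. The terms that involve both sets are, respectively,
$$2s_As_B,\qquad s_Au_B+u_As_B,\qquad 2u_Au_B .$$

In the first two cases, $A$ and $B$ are independent once the counts $s_A$ and $s_B$ are known. Counts therefore give a junction tree with at most $(n+1)^3$ states per node, although $u$ takes $2^n$ values.

In the third case, $[e^{2u_Au_B}]$ is a generalized Vandermonde matrix of rank $2^{\min(|A|,|B|)}$. By Lemma 2 below, every lifting needs at least $2^{n/3}$ states at some node. The outcome thus depends on the arithmetic of the coefficients. □

We solve both problems, up to a quasi-polynomial loss, for Gibbs measures with rational energies of bounded arity over a fixed alphabet. If some signed lifting has $R$ states per node, we find a positive one whose number of states is quasi-polynomial in $R$. This number depends neither on the number of variables nor on the size of the coefficients. In particular, negative weights, which [1] admits because positive decompositions are hard to compute, gain at most a quasi-polynomial amount on this class.

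The proof has three parts. First, across any cut, the rank of $H$ is polylogarithmic in the rank of $e^{\beta H}$. Second, a tree on which $H$ has low rank can be found by minimizing the width of a submodular function. Example 1 shows that this alone is not enough. The third part shows that if *some* tree is good for $e^{\beta H}$, then *every* tree on which $H$ has low rank is good for it too.

Algorithms based on clique-width and rank-width also go beyond treewidth [4], [5], and have recently been applied to decoding [6]. They bound the cost by a graph parameter rather than by the best lifting. The closest comparison with an optimum that we know is that of Van den Nest *et al.* [7]. They showed that rank-width determines the best tree tensor network for the $\pm1$ pairwise amplitudes of a graph state.

Signed liftings are closely related to tree tensor networks [8], [9]. For general tensors, trees are usually chosen heuristically [10], finding the best linear order is NP-hard [11], and negative entries can give unbounded savings [12]. A qualitative precedent for removing signs is the theorem of Bell and Smertnig [13] that a weighted automaton whose nonzero values lie in a finitely generated multiplicative group can be made unambiguous. Our single-cut result is in the spirit of the log-rank conjecture [14] and its proof for XOR functions of bounded degree [15]. The mixed Hessian as a measure of communication is due to Abelson [16]. Covering by flats is a familiar device in incidence geometry, whose connection with log-rank is studied in [17].

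Section II recalls lifting and states the main theorem. Section III introduces two notions of rank. Section IV describes a single cut, and Section V passes from one tree to another. Section VI gives the algorithm and its complexity. Section VII shows why two of the hypotheses are needed, and Section VIII concludes.

## II. Lifted Junction Trees

Fix $q\ge2$ and $d\ge1$. The letter $c$ denotes a constant that depends only on $q$ and $d$ and may change between occurrences. Logarithms have base 2. Let $n\ge3$, $[n]=\{1,\ldots,n\}$ and $\Omega=\{0,\ldots,q-1\}^n$. Write $\Omega_A$ for the set of configurations on $A\subseteq[n]$.

An *energy of degree at most $d$* is a function $H:\Omega\to\mathbb R$ that is a sum of functions of at most $d$ variables each. Its Gibbs measure is $\mu_\beta(x)=e^{\beta H(x)}$. As in [1], the fixed kernels are placed in the measure. The task is to compute the single-variable marginals of $\mu_\beta(x)\prod_iX_i(x_i)$ for arbitrary functions $X_i$.

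For a finite signed measure space $(\Omega',\mu')$, two σ-fields $\mathcal F,\mathcal G$ are *conditionally independent* given $\mathcal H$ if the following holds for every atom $h$ of $\mathcal H$ and all $f\in\mathcal F$, $g\in\mathcal G$. If $\mu'(h)=0$, then $\mu'(f\cap g\cap h)=0$. Otherwise
$$\mu'(f\cap g\cap h)\,\mu'(h)=\mu'(f\cap h)\,\mu'(g\cap h).$$

*Definition 1 (after [1]):* A *lifted junction tree* for a measure $\mu$ on $\Omega$ consists of a finite signed measure space $(\Omega',\mu')$, a map $\Omega'\to\Omega$ carrying $\mu'$ to $\mu$, and a tree with a σ-field on $\Omega'$ at each node, such that:

- each variable $x_i$ is measurable at some node;
- two sets of nodes separated by a node $v$ generate σ-fields that are conditionally independent given the σ-field at $v$.

Its *size* is the largest number of atoms at a node. □

*Theorem 1:* For fixed $q$ and $d$, there is a zero-error randomized algorithm with the following property. Let $H$ be a rational-valued energy of degree at most $d$, given by tables of total binary length $\ell\ge n$. Suppose that, for some nonzero rational $\beta$, the measure $\mu_\beta$ has a lifted junction tree of size at most $R$. Put
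$$R^*=2^{(\log 4R)^c}.$$
Given only $H$, the algorithm runs in expected time $R^*\ell^c$ and returns a tree of σ-fields on $\Omega$ itself such that:

1. it is a junction tree of size at most $R^*$ for every measure $\mu_{\beta'}$, $\beta'\in\mathbb R$;
2. for every commutative semiring and every map $w$ from $\mathbb R$ into it with $w(0)=1$ and $w(a+b)=w(a)w(b)$, it yields all single-variable marginals of $w(H(x))\prod_iX_i(x_i)$ with $nR^*$ semiring operations and evaluations of $w$.

For real-valued $H$, the same holds if $\beta$ lies outside a discrete set depending on $H$ and time is counted in exact arithmetic operations and comparisons.

Thus a polynomial-size signed lifting implies quasi-polynomial exact inference, and a bounded one implies polynomial-time inference. Taking the max-sum semiring gives exact maximization of $H$ as well.

*Definition 2:* A *decomposition* is a tree with leaves $1,\ldots,n$ whose other nodes have degree three. Each edge splits the leaves into two *sides* $A$ and $B=[n]\setminus A$. Every side with more than one element is the union of two smaller sides that meet at a node; we call them its *children*. □

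We regard a function on $\Omega$ as a matrix on $\Omega_A\times\Omega_B$. The hypothesis of Theorem 1 is used only through the following consequence, which also holds for any tree tensor network of bond dimension $R$ on a decomposition.

*Lemma 2:* If $\mu$ has a lifted junction tree of size at most $R$, then some decomposition has $\operatorname{rank}\mu\le R$ across every edge.

*Proof:* Attach each variable as a new leaf to a node where it is measurable. Replace each node of degree more than three by a tree of degree-three nodes. Then repeatedly remove leaves that are not variables, and suppress nodes of degree two.

For every resulting cut $(A,B)$ there is an original node $v$ such that each branch at $v$ has all its variables on one side. Let $h$ be an atom at $v$. The variables attached to $v$ are constant on $h$. By conditional independence, the matrix $\mu'(\{x_A=x,\ x_B=y\}\cap h)$ has rank at most one. Now sum over $h$. □

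## III. Preliminaries

Let $P$ be a real matrix indexed by $x$ and $y$. It is *separable* if $P(x,y)=a(x)+b(y)$. Equivalently, all mixed differences
$$\Delta P(x,x';y,y')=P(x,y)-P(x',y)-P(x,y')+P(x',y')$$
vanish.

***Two Ranks:*** The *linear rank* $k(P)$ is the least rank of a matrix that differs from $P$ by a separable one. The *exponential rank* is
$$r(P)=\max_{\beta\in\mathbb C}\operatorname{rank}\big[e^{\beta P(x,y)}\big].$$
For an energy $H$ and a cut $(A,B)$, we write $k_A(H)$ and $r_A(H)$. The following rules are immediate; the first uses submultiplicativity of rank under entrywise products.

- **(P1)** For real $a,b$, we have $k(aP+bP')\le k(P)+k(P')$ and $r(aP+bP')\le r(P)r(P')$.
- **(P2)** Neither rank increases under a *substitution* $P(\phi(x),\psi(y))$. This includes fixing some variables of an energy.
- **(P3)** If the rows and the columns are each partitioned into at most $L$ classes and $P$ is separable on every block, then $r(P)\le L^2$.

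***Generic Temperatures:*** Each minor of $[e^{\beta H}]$ is an entire function of $\beta$. Hence, outside a discrete set of $\beta$, the rank across every cut equals $r_A(H)$.

Suppose that $H$ is rational with common denominator $N$. Then each minor is a Laurent polynomial in $e^{\beta/N}$ with integer coefficients. This number is transcendental for nonzero rational $\beta$, so no such $\beta$ is exceptional. By Lemma 2, the hypothesis of Theorem 1 therefore gives a decomposition $T^*$ with
$$r_D(H)\le R\quad\text{for every side }D\text{ of }T^*. \tag{1}$$

***Polynomial Form:*** Let $z_{i,a}=1(x_i=a)$ for $1\le a<q$. The monomials with at most one factor per site $i$ form a basis of the functions on $\Omega$. An energy of degree at most $d$ uses only monomials with at most $d$ factors.

The *cross part* $H_A^\times(x,y)=\Delta H(x,0;y,0)$ is the sum of the terms that meet both $A$ and $B$. Its rank is $k_A(H)$. This is also the rank of its *coefficient matrix*, whose rows and columns are the nonconstant monomials on $A$ and on $B$. Let $\mathcal V_A$ be the span of the functions $H_A^\times(\cdot,y)$ on $\Omega_A$. Thus $\dim\mathcal V_A=k_A(H)$.

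*Lemma 3:* Let $P(x,y)$ be a polynomial of degree at most $d$ in two groups of real variables. Let $k$ be the rank of the coefficient matrix of its cross terms. Let $\kappa$ be the largest rank of the mixed Hessian $[\partial^2P/\partial x_i\partial y_j]$ at a real point. Then
$$\kappa\le k\le\psi(\kappa):=\big((\kappa+1)^d+1\big)^d .$$

*Proof:* Discard the terms that are not cross terms. Then $P$ is a sum of $k$ products $f(x)g(y)$, so $\kappa\le k$.

We claim that if a polynomial map of degree at most $d$ has Jacobian rank at most $t$ everywhere, then its image spans at most $(t+1)^d$ dimensions. Choose a point of maximum rank $t'\le t$. By the constant rank theorem, the image of a neighborhood of this point lies in the image of a $t'$-dimensional affine subspace. The latter image spans at most $\binom{t'+d}{d}\le(t+1)^d$ dimensions. A linear functional that vanishes on the image of a neighborhood vanishes on the whole image. This proves the claim.

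For fixed $y$, apply the claim to $x\mapsto\nabla_yP(x,y)$. These gradients span at most $(\kappa+1)^d$ dimensions. The dimension of their span is the Jacobian rank, at $y$, of the map sending $y$ to the coefficient vector of $P(\cdot,y)$. The image of that map spans $k$ dimensions. A second application of the claim finishes the proof. □

## IV. The Structure of a Single Cut

### A. A Log-Rank Theorem

*Theorem 4:* For every real energy $H$ of degree at most $d$ and every $A\subseteq[n]$,
$$k_A(H)\le\big(\log 4r_A(H)\big)^c .$$

*Proof:* See the Appendix. □

### B. Statistics With Few Values

The next lemma explains the difference between $su$ and $u^2$ in Example 1. It needs no bound on the degree. Put
$$\Lambda(k,r)=(2kr+1)^{k^2}.$$

*Lemma 5:* Let $k_A(H)\le k$ and $r_A(H)\le r$.

a) We can write $H_A^\times=\sum_{j\le k_A(H)}f_jg_j$ with $f_j\in\mathcal V_A$ and $g_j\in\mathcal V_B$, so that for each $j$ at least one of $f_j,g_j$ takes at most $\Lambda(k,r)$ values.

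b) The sets $\Omega_A$ and $\Omega_B$ can each be partitioned into at most $\Lambda(k,r)$ classes so that $H$ is separable on every block.

*Proof:* We may take $k=k_A(H)\ge1$. Write $H_A^\times(x,y)=\langle f(x),g(y)\rangle$, where the coordinates of $f$ and $g$ are bases of $\mathcal V_A$ and $\mathcal V_B$. Let $U,V\subset\mathbb R^k$ be the images of $f$ and $g$. Put $m=2kr+1$.

A *flat* is an affine subspace. Call a flat $F$ of positive dimension *full* for $U$ if it contains $m$ points of $U$ of which at most $k$ lie in any proper subflat of $F$.

We first cover $U$ by at most $m^{k^2}$ flats, each a point or full. Given a flat $F$ of positive dimension, choose points of $U\cap F$ one at a time, avoiding every proper subflat spanned by earlier points. The chosen points in any proper subflat are then affinely independent, so there are at most $k$ of them. If we reach $m$ points, $F$ is full. Otherwise $U\cap F$ is covered by at most $m^k$ proper subflats, and we recurse on these. Starting from $\mathbb R^k$, the recursion has depth at most $k$. Cover $V$ in the same way.

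We claim that a full flat $F$ for $U$ and a full flat $F'$ for $V$ have orthogonal direction spaces. Suppose not. Draw $u,u'$ from the $m$ points of $F$ and $v,v'$ from the $m$ points of $F'$, uniformly and independently.

Given $v'$, the vector $v-v'$ is orthogonal to the direction space of $F$ only when $v$ lies in a proper subflat of $F'$. This has probability at most $k/m$. If it does not happen, then given $u'$, the equation $\langle u-u',v-v'\rangle=0$ confines $u$ to a proper subflat of $F$. Hence
$$\Pr\big[\langle u-u',v-v'\rangle=0\big]\le 2k/m<1/r. \tag{2}$$

For real $t$, the $m\times m$ matrix $K=[e^{\mathrm it\langle u,v\rangle}]$ is a submatrix of $[e^{\mathrm itH}]$ up to row and column scalings. So it has rank at most $r$. Since $\operatorname{tr}KK^*=m^2$, the Cauchy–Schwarz inequality for the eigenvalues gives
$$\mathbf E\,e^{\mathrm it\langle u-u',v-v'\rangle}=m^{-4}\operatorname{tr}(KK^*)^2\ge1/r .$$
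Averaging over $t\in[0,\tau]$ and letting $\tau\to\infty$ contradicts (2). This proves the claim.

Let $W$ be the sum of the direction spaces in the cover of $U$. Then $U$ meets at most $m^{k^2}$ cosets of $W$. By the claim, $V$ meets at most $m^{k^2}$ cosets of $W^\perp$. These cosets give the partitions in b). For a), expand $\langle f,g\rangle$ in an orthonormal basis each of whose vectors lies in $W$ or in $W^\perp$. □

Theorem 4 and Lemma 5 together say that one message of $(\log4r_A(H))^c$ bits from each side makes the two sides conditionally independent, at all temperatures.

## V. Changing the Tree

Low linear rank does not by itself imply low exponential rank. It does so when the measure has a good tree somewhere, even if the cut in question is unrelated to that tree.

*Theorem 6:* Let $H$ be a real energy of degree at most $d$. Suppose that some decomposition $T^*$ has $r_D(H)\le r$ for all its sides $D$. Then for **every** $A\subseteq[n]$,
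$$\log r_A(H)\le\big(k_A(H)+\log4r\big)^c .$$

*Proof:* We use induction on $d$. If $d\le1$ or $k_A(H)=0$, then $r_A(H)=1$. Otherwise put $k=k_A(H)$, and call a quantity *small* if it is at most $(k+\log4r)^c$.

Assume that $H(0)=0$. Let $H|_S$ denote $H$ with the variables outside $S$ set to $0$. Root $T^*$ at the midpoint of an edge, and call the set of leaves below a node a *cluster*.

*Step 1: Splitting along a cluster is cheap.* We show that there is a $Q$, with $\log Q$ small, such that
$$r_A(H_D^\times)\le Q\quad\text{for every cluster }D. \tag{3}$$
Here $H_D^\times$ is viewed as a function on $\Omega$, and its rank is taken across $A$.

By Theorem 4, $K=k_D(H)$ is small. By Lemma 5,
$$H_D^\times=\sum_{j\le K}F_jG_j,$$
where $F_j\in\mathcal V_D$, $G_j\in\mathcal V_{[n]\setminus D}$, and one factor of each product takes at most $L=\Lambda(K,r)$ values.

Each $F_j$ is a linear combination of at most $K$ functions
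$$H_D^\times(\cdot,y)=H(\cdot,y)-H(\cdot,0)-H(0,y).$$
These have degree at most $d-1$, because every cross monomial has a factor outside $D$. By (P1) and (P2), $F_j$ has linear rank at most $2kK$ across $A$, and exponential rank at most $r^{2K}$ across every edge of $T^*$. The same holds for $G_j$. The induction hypothesis gives $r_A(F_j),r_A(G_j)\le Q'$ with $\log Q'$ small.

Suppose that $F_j$ is the factor with at most $L$ values; the other case is symmetric. As a matrix across $A$, it has rank at most $2kK+2$. Each row is therefore determined by its entries in that many columns, and there are at most $L^{2kK+2}$ distinct rows. From
$$e^{\beta F_jG_j}=\sum_{a}1(F_j=a)\,e^{\beta aG_j}$$
we get $r_A(F_jG_j)\le L^{2kK+3}Q'$. Rule (P1) now gives (3).

For any set $S$ and cluster $D$,
$$H|_S=H|_{S\cap D}+H|_{S\setminus D}+(H_D^\times)|_S .$$
Suppose that a partition $\{S_i\}$ of $[n]$ is obtained by $t$ successive splits of this kind. Then
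$$H=E+\sum_iH|_{S_i},\qquad r_A(E)\le Q^t,\qquad k_A(E)\le(t+2)k. \tag{4}$$
The last bound holds because there are at most $t+1$ pieces, each of linear rank at most $k$.

*Step 2: Only $k$ pieces can be expensive.* Put
$$L_0=\Lambda\big((k+3)k,\ Q^{k+1}\big),$$
and call $S$ *heavy* if $r_A(H|_S)>L_0^2$. A set with at most one element is not heavy.

Start with $Y=[n]$. While $Y$ is heavy, choose a minimal cluster $D$ for which $D\cap Y$ is heavy, and remove $D\cap Y$ from $Y$. We claim that this stops after at most $k$ removals.

Suppose that $S_1,\ldots,S_{k+1}$ are removed. Apply (4) to these sets and the remainder. By Lemma 5b), there are partitions of $\Omega_A$ and $\Omega_B$ into at most $L_0$ classes each, with $E$ separable on every block.

Fix $i\le k+1$, and consider only configurations that vanish outside $S_i$. On these, $H|_{S_i}$ still has exponential rank greater than $L_0^2$. By (P3), it is not separable on all blocks. So there are $x_i,x_i'$ in one class and $y_i,y_i'$ in one class, all vanishing outside $S_i$, with
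$$\Delta H|_{S_i}(x_i,x_i';y_i,y_i')\ne0 .$$

Consider the matrix $[\Delta H(x_i,x_i';y_j,y_j')]_{i,j\le k+1}$. The function $E$ contributes zero to every entry. A piece $H|_{S_l}$ contributes zero unless $i=j=l$. The matrix is therefore diagonal and nonsingular. But its rank is at most $k_A(H)=k$. This contradiction proves the claim.

*Step 3: Reassembling.* By minimality of the chosen cluster, each removed set splits along a child cluster into two sets that are not heavy. Including the final $Y$, we obtain at most $2k+1$ pieces, none heavy, by at most $2k$ splits. By (4),
$$r_A(H)\le Q^{2k}L_0^{2(2k+1)},$$
and the logarithm of this bound is small. □

## VI. Construction of Junction Trees

### A. From Partitions to Message Passing

*Lemma 7:* Let $T$ be a decomposition. Suppose that for each side $A$, the set $\Omega_A$ is partitioned into at most $m$ classes, so that:

- **(N)** if $A$ has children $A_1,A_2$, the class of $(x_1,x_2)$ is determined by the classes of $x_1$ and $x_2$;
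- **(S)** for the two sides $A,B$ of any edge, $H$ is separable on $C\times C'$ for all classes $C\subseteq\Omega_A$ and $C'\subseteq\Omega_B$.

Give leaf $i$ the σ-field generated by $x_i$. Give each other node the σ-field whose atoms are the products $C_1\times C_2\times C_3$ of classes of its three branches. This is a junction tree for every $\mu_\beta$, of size at most $\max(q,m^3)$. Given class representatives and the tables of (N), the marginals in Theorem 1 take $O(n(m^3+qm))$ operations.

*Proof:* Fix an atom $C_1\times C_2\times C_3$ at a node with branches $A_1,A_2,A_3$. By (N) and (S), the change in $H$ caused by moving $x_1$ within $C_1$ does not depend on $(x_2,x_3)\in C_2\times C_3$. The same holds for the other two branches. Hence $\mu_\beta$ is a product measure on the atom.

The σ-field at a node inside the first branch is generated by functions of $x_{A_1}$ and possibly by the class of one side containing $A_2\cup A_3$. By repeated use of (N), on our atom that class is also a function of $x_{A_1}$. The same holds in the other branches, and the required conditional independencies follow. At a leaf there is nothing to check, since all atoms have positive measure.

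Let $p_C$ be the representative of a class $C$. For classes $C\subseteq\Omega_A$ and $C'\subseteq\Omega_B$, define the message
$$M_A(C,C')=\sum_{x\in C}w\big(H(x,p_{C'})-H(p_C,p_{C'})\big)\prod_{i\in A}X_i(x_i).$$
By (S), replacing $p_{C'}$ by another member of $C'$ does not change it. If $A$ has children $A_1,A_2$, then
$$M_A(C,C')=\sum_{C_1\times C_2\subseteq C}w\big(H(p_{C_1},p_{C_2},p_{C'})-H(p_C,p_{C'})\big)\,M_{A_1}(C_1,C_1')\,M_{A_2}(C_2,C_2').$$
Here $C_1'$ is the class of $(p_{C_2},p_{C'})$, and $C_2'$ is the class of $(p_{C_1},p_{C'})$. To verify this, replace $x_1$ by $p_{C_1}$ and then $x_2$ by $p_{C_2}$, and apply (N) and (S) to the two resulting energy differences.

Each side takes $O(m^3+qm)$ operations. The marginal at $x_i=a$ is
$$X_i(a)\sum_Cw\big(H(p_C,a)\big)M_{[n]\setminus\{i\}}(C,C_a),$$
where $C_a$ is the class of $a$. □

### B. A Consistent Choice of Partitions

The partitions given by Lemma 5 on different edges need not satisfy (N). We avoid this by using one threshold $L$ on the whole tree. Call a function *poor* if it takes at most $L$ values. Define
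$$\mathcal S_A=\operatorname{span}\{f\in\mathcal V_A: f\text{ is poor}\}.$$
Put two configurations on $A$ in the same class when all members of $\mathcal S_A$ agree on them.

*Lemma 8:* Suppose that $k_A(H)\le k$ on all sides of $T$, where $k\ge1$, and let $L\ge2$. These partitions have at most $L^k$ classes and satisfy (N). They satisfy (S) if, on every edge,
$$H_A^\times\in\mathcal S_A\otimes\mathcal V_B+\mathcal V_A\otimes\mathcal S_B. \tag{5}$$
Condition (5) holds whenever $L\ge\Lambda(k,r_A(H))$. The spaces $\mathcal S_A$, class representatives and the tables of (N) can be computed in time $L^{O(k^2)}\ell^c$.

*Proof:* The space $\mathcal S_A$ has a basis of at most $k$ poor functions. This gives the bound on the number of classes.

Let $A$ have children $A_1,A_2$. We have the identity
$$H_A^\times(x_1,x_2;y)-H_A^\times(0,x_2;y)=H_{A_1}^\times(x_1;x_2,y)-H_{A_1}^\times(x_1;x_2,0).$$
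So for $f\in\mathcal V_A$ and fixed $x_2$, the function $f(\cdot,x_2)-f(0,x_2)$ belongs to $\mathcal V_{A_1}$. If $f$ is poor, so is this function. Hence every poor $f\in\mathcal V_A$ satisfies
$$f(\cdot,x_2)-f(0,x_2)\in\mathcal S_{A_1},\qquad f(x_1,\cdot)-f(x_1,0)\in\mathcal S_{A_2} \tag{6}$$
for all $x_1,x_2$. A function satisfying (6) depends only on the classes of $x_1$ and $x_2$. This proves (N).

Under (5), each product in $H_A^\times$ has a factor that is constant on classes, which proves (S). The sufficient condition for (5) is Lemma 5a).

For the computation, store functions by their polynomial coefficients and treat the sides in order of size. Conditions (6) are polynomially many linear conditions on these coefficients. Let $\mathcal V'\subseteq\mathcal V_A$ be their solution space. Let $Z$ be the set of pairs of representatives for $A_1$ and $A_2$, so that $|Z|\le L^{2k}$. Every member of $\mathcal V'$ takes all its values on $Z$. For a one-element side, use $\mathcal V'=\mathcal V_A$ and $Z=\Omega_A$.

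Enumerate the subspaces of $\mathcal V'$ defined by at most $k$ equations $f(p)=f(p')$ with $p,p'\in Z$. Keep a subspace if a basis of it takes at most $L$ joint values on $Z$. A kept subspace consists of poor functions. Conversely, a poor $f$ lies in the subspace defined by all its own coincidences on $Z$. At most $k$ of these equations suffice to define that subspace, and it is kept. Thus the sum of the kept subspaces is $\mathcal S_A$. Evaluating its basis on $Z$ gives the representatives and the table.

Finally, bit lengths do not grow along the tree. By the same argument about coincidences, $\mathcal S_A$ is a sum of subspaces of $\mathcal V_A$, each defined by at most $k$ equations $f(x)=f(x')$ with $x,x'\in\Omega_A$. Its reduced echelon basis therefore has polynomial bit length, and we store that basis. □

### C. Algorithm to Find a Junction Tree

A *connectivity function* is an integer-valued symmetric submodular function on the subsets of $[n]$ that vanishes on the empty set. The *width* of a decomposition is the largest value of the function on a side. We use two known facts.

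- For a symmetric matrix $J$, the cut-rank $A\mapsto\operatorname{rank}J[A,B]$ is a connectivity function (see [5]). This remains true when each site indexes a group of rows and columns.
- Given an oracle for a connectivity function, one can find a decomposition of width at most $b$, or certify that none exists, with $2^{O(b^2)}n^6\log n$ oracle calls and operations [18].

*Algorithm 1:* Regard the polynomial form of $H$ as a polynomial in independent real variables $z_{i,a}$.

1. Choose each $z_{i,a}$ uniformly from $\{1,\ldots,2^{n+1}dqn\}$. Let $J$ be the Hessian at this point.
2. For $b=1,2,\ldots$, search for a decomposition $T$ of width at most $b$ for the cut-rank of $J$. Stop at the first success.
3. If some side $A$ of $T$ has $k_A(H)>\psi(b)$, return to Step 1.
4. For $L=2,4,8,\ldots$, compute the partitions of Lemma 8. Stop when (5) holds on every edge.
5. Return the junction tree of Lemma 7.

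*Proof of Theorem 1:* By Lemmas 7 and 8, any output is correct. It remains to bound the size and the time. Let $T^*$ be the decomposition in (1).

For every choice in Step 1 and every side $D$ of $T^*$, Lemma 3 and Theorem 4 give
$$\operatorname{rank}J[D,[n]\setminus D]\le k_D(H)\le(\log4R)^c .$$
So Step 2 always stops with $b\le(\log4R)^c$.

For each cut, choose a largest minor of the mixed Hessian that is nonzero as a polynomial. Its degree is at most $dqn$. By the Schwartz–Zippel lemma and a union bound over the cuts, with probability at least $1/2$ none of these minors vanishes at the chosen point. In that case Lemma 3 shows that Step 3 is passed. The expected number of attempts is at most two.

Once Step 3 is passed, all sides of $T$ have linear rank at most $k=\psi(b)\le(\log4R)^c$. Apply Theorem 6 with the unknown tree $T^*$. It gives $\log r_A(H)\le(\log4R)^c$ for every side $A$ of $T$. By Lemma 8, Step 4 stops with $\log L\le(\log4R)^c$.

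The size of the output is at most $\max(q,L^{3k})$. The expected running time is at most $\big(2^{O(b^2)}+L^{O(k^2)}\big)\ell^c$. Both have the claimed form, as does the operation count of Lemma 7. The algorithm uses only arithmetic and comparisons on the coefficients, which proves the statement for real energies. □

## VII. Examples

Two examples show the role of the hypotheses.

*Example 2: Kernels That Vanish:* Suppose that an algorithm could marginalize products of $0/1$ kernels of arity three in expected time $F(R)\ell^{O(1)}$, for some function $F$, whenever a lifted junction tree of size $R$ exists.

Take the clause indicators of a 3-CNF formula with exactly one satisfying assignment. Their product is a point mass. The σ-fields of the individual variables, placed on a chain, form a junction tree of size two. The marginals would therefore reveal the assignment in expected polynomial time. Stopping the algorithm after a polynomial time and checking its answer gives NP = RP, by the theorem of Valiant and Vazirani [19]. So, unless NP = RP, Theorem 1 does not extend to arbitrary nonnegative kernels. □

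*Example 3: Unbounded Arity:* Let $H(x,y)=1(x=y)$ for $x,y\in\{0,1\}^t$. Across this cut the linear rank is $2^t-1$, while the exponential rank is at most $2^t$. Thus Theorem 4 fails without a bound on the degree.

In contrast, the degree-two energy $\sum_{i\le t}x_iy_i$ has linear rank $t$ and exponential rank $2^t$. So the bound in Theorem 4 must be at least logarithmic. □

## VIII. Conclusion

For Gibbs measures with rational energies of bounded arity over a fixed alphabet, the search for hidden variables proposed in [1] can be carried out with a guarantee. The size of the junction tree is quasi-polynomial in that of the best signed lifting over all trees. The construction time is larger only by a polynomial factor in the input length. The hidden variables are functions of the original variables, so one tree serves for summation, for maximization and for every temperature.

The loss is quasi-polynomial, and its exponent grows quickly with the arity. We do not know whether a polynomial loss is possible. Our guarantee also does not cover a lifting that exists only at an exceptional temperature of a real energy. In particular, rational kernel *values* do not automatically meet the hypothesis, since their logarithms need not be rational.

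## Appendix
## Proof of Theorem 4

Write $P^{\circ j}$ for the entrywise power of a real matrix. Let $\gamma(P)$ be the least real number $\gamma\ge1$ such that
$$\operatorname{rank}P^{\circ j}\le(j+1)^{\gamma-1}\quad\text{for all }j\ge0 .$$
Substitution does not increase $\gamma$. The binomial and multinomial theorems give
$$\gamma(aP+bP')\le\gamma(P)+\gamma(P'),\qquad\gamma(P)\le\operatorname{rank}P+1. \tag{7}$$
Also, entrywise,
$$P^{\circ j}=\lim_{\epsilon\to0}\epsilon^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji e^{i\epsilon P}.$$
Rank cannot increase in a limit, so $\operatorname{rank}P^{\circ j}\le(j+1)r(P)$. Hence $\gamma(P)\le\log4r(P)$. It therefore suffices to prove
$$k_A(H)\le(\gamma(H)+1)^c, \tag{8}$$
where $\gamma$ is taken across $A$. We first treat bilinear and multilinear forms.

*Lemma 9:* If $P(x,y)=x^TJy$ on $0/1$ vectors, then $\operatorname{rank}J<4\gamma(P)^2$.

*Proof:* Suppose not, and let $j=\lfloor\gamma(P)\rfloor$. By setting variables to zero, restrict to a nonsingular submatrix of $J$ of order $t=4j^2$.

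As a formal polynomial, $(x^TJy)^j$ has a square coefficient matrix of order $D=\binom{t+j-1}{j}$. This matrix is nonsingular, because an invertible change of the $y$ variables turns the polynomial into $(\sum_ix_iy_i)^j$. The fraction of degree-$j$ monomials that are squarefree is
$$\binom tj\Big/D=\prod_{i=0}^{j-1}\frac{t-i}{t+i}\ge1-\frac{j^2}{t}=\frac34 .$$
The submatrix with squarefree rows and columns therefore has rank at least $D/2$.

Passing to $0/1$ arguments replaces $x_i^2$ by $x_i$ and $y_i^2$ by $y_i$. This lowers the degree of every monomial that is not squarefree, so it leaves that submatrix unchanged. Consequently,
$$\operatorname{rank}P^{\circ j}\ge\frac D2\ge\frac{(4j)^j}2\ge(j+1)^j .$$
This contradicts the definition of $\gamma(P)$, since $j>\gamma(P)-1$. □

*Lemma 10:* Let $P(u_1,\ldots,u_a;v_1,\ldots,v_b)$ be a multilinear form, with $a,b\ge1$ and $a+b=d$. Let $\gamma$ refer to its matrix on $0/1$ arguments, with rows indexed by the $u$'s and columns by the $v$'s. Then its coefficient matrix has rank at most $(\gamma+1)^c$.

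*Proof:* Choose one argument on each side. Let $s$ be the largest rank of a bilinear form obtained by fixing the other $d-2$ arguments at real vectors, and suppose that $s\ge1$.

Some $s\times s$ minor is a nonzero polynomial of degree at most $s$ in each scalar variable. It is therefore nonzero at a point with coordinates in $\{0,\ldots,s\}$. By binary expansion, each argument at this point is a linear combination of $t=\lceil\log(s+1)\rceil$ vectors with $0/1$ entries. The resulting bilinear form is thus a linear combination of $t^{d-2}$ substitutions of $P$. By (7) and Lemma 9,
$$s<4\big(t^{d-2}\gamma\big)^2,$$
which implies $s\le c\gamma^3$.

At any real point, the mixed Hessian of $P$ consists of $ab$ blocks of this kind. Its rank is at most $cd^2\gamma^3$. Lemma 3 completes the proof. □

*Proof of (8):* We use induction on $d$. For $d\le1$ the linear rank is zero.

For $1\le a<d$, let $M_a$ be the part of the coefficient matrix of $H_A^\times$ with rows of degree $a$ and columns of degree $b=d-a$. We bound its rank by the standard device of random partitioning and polarization.

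Assign each site of $A$ to one of $a$ blocks, and each site of $B$ to one of $b$ further blocks. Also assign each site a nonzero symbol. Make all choices uniformly and independently. A row or column monomial *survives* if its sites lie in distinct blocks and it uses their assigned symbols. Each monomial survives with probability at least $p=(dq)^{-d}$.

Some choice on $A$ keeps at least a fraction $p$ of a row basis of $M_a$. For the surviving rows, some choice on $B$ then keeps at least a fraction $p$ of a column basis. Fix these choices. The surviving submatrix has rank at least $p^2\operatorname{rank}M_a$. It is the coefficient matrix of a multilinear form $P$ in the $d$ blocks.

Interpret a $0/1$ vector on the blocks as a configuration, with $1$ standing for the assigned symbol. For $I\subseteq\{1,\ldots,d\}$, let $H^I$ be $H$ with all blocks outside $I$ set to zero. Then
$$P=\sum_I(-1)^{d-|I|}H^I .$$
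Indeed, the sum retains exactly the monomials that meet all $d$ blocks, and these have one factor in each block. By (7), $\gamma(P)\le2^d\gamma(H)$. Lemma 10 now gives
$$\operatorname{rank}M_a\le(\gamma(H)+1)^c .$$

Put $K=\sum_a\operatorname{rank}M_a$. Let $H'$ be $H$ with all terms of degree exactly $d$ removed. Across $A$, the matrix $H-H'$ has linear rank at most $K$ and ordinary rank at most $K+2$. Therefore
$$k_A(H)\le k_A(H')+K,\qquad\gamma(H')\le\gamma(H)+K+3 .$$
The induction hypothesis applied to $H'$ proves (8), and with it Theorem 4. □
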